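\documentclass[preprint,3p,12pt,authoryear]{elsarticle}

\usepackage{amssymb, amsthm, amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\journal{}

\begin{document}

\begin{frontmatter}

\title{FedADMM-In: A Short Convergence Proof of an Inexact ADMM for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
FedADMM-In is a federated learning algorithm in which a client stops its local training once the residual of its subproblem has dropped by a fixed factor. Song, Wang and Zuazua proved that it converges for strongly convex losses. Their proof traces each residual back through all earlier rounds and then estimates the resulting triple sums. We prove the same theorem, for the same range of parameters, by looking at a single round. A multiple of the squared residual is added to the usual ADMM energy, and the sum is shown to decrease by expanding squares and using convexity. The bound on the inexactness parameter appears as the condition that a quadratic form in two variables be positive definite. The same computation also gives a linear rate, allows random client participation, and covers the modified stopping rule used in practice.
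\end{abstract}

\end{frontmatter}

\section{Introduction}
In federated learning (FL) \citep{mcmahan2017}, a server and a group of clients fit one model to data that stay with the clients. The clients can afford only approximate local computations, so a convergence theory for FL has to explain why their errors do not accumulate.

\subsection{Background}
Many FL algorithms apply the alternating direction method of multipliers (ADMM) \citep{glowinski1975, boyd2011} to a consensus form of the training problem; see, e.g., \citep{zhou2023}. In every round, each client then has to minimize a local augmented Lagrangian. The FedADMM-In algorithm of \citet{song2025} accepts any point at which the gradient of this function has norm at most $\sigma_i$ times its norm at the client's previous model. This type of criterion comes from \citet{yue2018} and \citet{glowinski2022}. The main result of \citet[Theorem~3.3]{song2025} is that the iterates converge when $\sigma_i$ lies below a threshold determined by the client's penalty parameter and strong convexity constant.

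\subsection{Current Challenges}
The criterion ties each residual to the previous one, so the errors are not known in advance to be summable. The only proof of the theorem that we know is the original one, which adapts \citep[Sec.~3.3]{glowinski2022}. It begins with a variational inequality in a block-matrix norm, in which one term has no definite sign \citep[Lemma~A.1]{song2025}. To control that term, it unrolls the residual recursion to the first round, applies Young's inequality with auxiliary parameters, and rearranges sums over the clients and two time indices \citep[Lemma~A.2]{song2025}. After the two estimates have been combined, a separate limiting argument shows that the residuals vanish.

Recent analyses of related methods do not replace this proof. \citet{maharramov2026} treats warm-started Douglas--Rachford splitting by a short recursion for two errors. \citet{dai2026} obtain linear convergence with partial participation for a federated method that has a different criterion and a corrected update. In both results, the admissible tolerance depends on the Lipschitz constant of the gradient, which does not enter the threshold of \citet{song2025}.

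\subsection{Research Motivations}
The sums over past rounds are needed because the standard ADMM energy does not record the error that a client carries into the next round. This suggests putting the residual into the energy. For a suitable weight, the possible growth of the new term is exactly the amount that an ADMM step already dissipates through the gap between the local and global models. The two quantities cancel, and nothing has to be unrolled.

The ingredients have earlier sources. The part of our energy without residuals is the squared $H_1$-distance of \citet{song2025}, a version of the classical Douglas--Rachford energy \citep{lions1979, eckstein1992}. The one-step residual recursion is used in \citep{glowinski2022, song2025}. Adding a contracting error to a Lyapunov function is a familiar device, for example in the analysis of error feedback by \citet{richtarik2021}. What we add is a choice of energy for which this device recovers the whole range of $\sigma_i$ in one step.

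\subsection{Main Contributions}
This paper makes two contributions.
\begin{enumerate}
\item We give a self-contained proof of the theorem of \citet{song2025} from one inequality for one client in one round (Lemma~\ref{lem_client}). It needs no variational inequality, matrix norm, auxiliary parameter or unrolled recursion, and the convergence of the residuals comes together with that of the local models.
\item From the same inequality we deduce linear convergence under random client participation. This holds for the original criterion and, with a different threshold, for a modified one. The analysis of the modified criterion with partial participation was left open in \citep[Remark~3.4]{song2025}.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec_prelim} recalls the problem and the algorithm, Section~\ref{sec_results} states the results, and Section~\ref{sec_conclusions} concludes. The complete proof of the main theorem is in Appendix~\ref{app_main}. Appendix~\ref{app_ext}, on which that proof does not depend, treats the extensions.

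\section{Preliminaries}\label{sec_prelim}
This section fixes the setting, in the notation of \citet{song2025}. We write $[m]=\{1,\ldots,m\}$, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Federated Learning}
Client $i\in[m]$ has a differentiable loss $f_i:\mathbb{R}^n\to\mathbb{R}$ and a weight $\alpha_i>0$, with $\sum_{i=1}^m\alpha_i=1$. The aim is to minimize $\sum_{i=1}^m\alpha_if_i$. In terms of local models $u_i$ and a global model $z$, the problem reads
\begin{equation}\label{problem}
\min_{u_i,z\in\mathbb{R}^n}\ \sum_{i=1}^m\alpha_if_i(u_i)\quad\text{s.t.}\quad u_i=z,\quad i\in[m].
\end{equation}
Given multipliers $\lambda_i\in\mathbb{R}^n$ and penalty parameters $\beta_i>0$, its augmented Lagrangian is
\begin{equation*}
L_{\alpha,\beta}(u,\lambda,z)=\sum_{i=1}^m\alpha_i\Big(f_i(u_i)-\lambda_i^\top(u_i-z)+\frac{\beta_i}{2}\|u_i-z\|^2\Big).
\end{equation*}

\subsection{FedADMM-In}
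The residual of the subproblem of client $i$ in round $k$ is
\begin{equation}\label{residual}
e_i^k(x)=\nabla f_i(x)-\lambda_i^k+\beta_i(x-z^k).
\end{equation}
Fix $\delta>0$ and put $b=\sum_{i=1}^m\alpha_i\beta_i$. From an arbitrary point $w^0$, FedADMM-In with full participation produces iterates $w^k=(u^k,\lambda^k,z^k)$ such that, for $k\ge0$ and $i\in[m]$,
\begin{subequations}\label{scheme}
\begin{align}
\|e_i^k(u_i^{k+1})\|&\le\sigma_i\|e_i^k(u_i^k)\|,\label{scheme_u}\\
\lambda_i^{k+1}&=\lambda_i^k-\beta_i(u_i^{k+1}-z^k),\label{scheme_l}\\
(1+\delta)z^{k+1}&=\delta z^k+\frac1b\sum_{j=1}^m\alpha_j\big(\beta_ju_j^{k+1}-\lambda_j^{k+1}\big).\label{scheme_z}
\end{align}
\end{subequations}
Any local solver may be used to achieve \eqref{scheme_u}. The server step \eqref{scheme_z} says that $z^{k+1}$ minimizes $L_{\alpha,\beta}(u^{k+1},\lambda^{k+1},z)+\frac{\delta b}{2}\|z-z^k\|^2$. The inexactness parameters are required to satisfy
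\begin{equation}\label{sigma}
0<\sigma_i<\frac{\sqrt{2c_i}}{\sqrt{2c_i}+\sqrt{\beta_i}},
\end{equation}
where $c_i$ is the constant in Assumption~\ref{ass_convex} below.

\section{Convergence of the Inexact FedADMM}\label{sec_results}
We first state the theorem of \citet{song2025} under their hypotheses, and then the extension that the new proof provides.

\subsection{Full Client Participation}

\begin{assumption}\label{ass_lipschitz}
Each $f_i$ admits a constant $s_i>0$ with
$\|\nabla f_i(x)-\nabla f_i(y)\|\le s_i\|x-y\|$ for all $x,y\in\mathbb{R}^n$.
\end{assumption}

\begin{assumption}\label{ass_convex}
Each $f_i$ admits a constant $c_i>0$ with
$(\nabla f_i(x)-\nabla f_i(y))^\top(x-y)\ge c_i\|x-y\|^2$ for all $x,y\in\mathbb{R}^n$.
\end{assumption}

The strongly convex function $\sum_{i=1}^m\alpha_if_i$ has exactly one minimizer $z^*$. The optimality conditions of \eqref{problem} show that its unique primal-dual solution $w^*=(u^*,\lambda^*,z^*)$ satisfies
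\begin{equation}\label{solution}
u_i^*=z^*,\qquad\lambda_i^*=\nabla f_i(z^*),\qquad\sum_{i=1}^m\alpha_i\lambda_i^*=0.
\end{equation}

\begin{theorem}[\citealp{song2025}]\label{thm_main}
Under Assumptions~\ref{ass_lipschitz} and~\ref{ass_convex} and condition \eqref{sigma}, every sequence obeying \eqref{scheme} satisfies, for each $i\in[m]$ and as $k\to\infty$,
\begin{equation*}
\|e_i^k(u_i^{k+1})\|\to0,\qquad u_i^k\to u_i^*,\qquad\lambda_i^k\to\lambda_i^*,\qquad z^k\to z^*.
\end{equation*}
\end{theorem}

The proof is given in Appendix~\ref{app_main}. It uses Assumption~\ref{ass_lipschitz} only through the continuity of $\nabla f_i$ at $z^*$, and it is also valid for $\delta=0$.

\begin{remark}
The upper bound in \eqref{sigma} cannot in general be made non-strict. Take $n=1$, $m=2$, $\alpha_i=\frac12$, $f_i(x)=\frac12x^2$, $c_i=1$ and $\beta_i=2$, so that the bound equals $\frac12$. The nonconvergent sequence $u_i^k=-\lambda_i^k=(-1)^{i+k}$, $z^k=0$ satisfies \eqref{scheme_l} and \eqref{scheme_z}. It also satisfies \eqref{scheme_u} with $\sigma_i=\frac12$, because $|e_i^k(u_i^{k+1})|=2$ and $|e_i^k(u_i^k)|=4$.
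\end{remark}

\subsection{Partial Client Participation and a Modified Criterion}
With partial participation, only the clients in a set $\mathcal{M}^k\subseteq[m]$ carry out \eqref{scheme_u} and \eqref{scheme_l}. The others keep $u_i$ and $\lambda_i$ unchanged, and the sum in \eqref{scheme_z} still runs over all clients. In their experiments, \citet{song2025} also put $z^k$ in place of $u_i^k$ on the right-hand side of \eqref{scheme_u}. We consider this modified criterion with a threshold of its own:
\begin{equation}\label{modified}
\|e_i^k(u_i^{k+1})\|\le\sigma_i\|e_i^k(z^k)\|,\qquad
0<\sigma_i<\frac{\sqrt{2c_i\beta_i}}{\sqrt{2c_i\beta_i}+s_i}.
\end{equation}
This range contains \eqref{sigma} when $\beta_i\ge s_i$. Let $\mathcal{F}_k$ denote the history before $\mathcal{M}^k$ is drawn, which includes $w^0,\ldots,w^k$.

\begin{theorem}\label{thm_ext}
Let Assumptions~\ref{ass_lipschitz} and~\ref{ass_convex} hold, and fix $w^0$. Suppose that each client uses, throughout, either \eqref{scheme_u} with \eqref{sigma} or else \eqref{modified}. Suppose also that $\mathbb{P}(i\in\mathcal{M}^k\mid\mathcal{F}_k)=p_i$ for constants $p_i>0$. Then there are $C>0$ and $\rho\in(0,1)$ such that
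\begin{equation*}
\mathbb{E}\|w^k-w^*\|^2\le C\rho^k,\qquad k\ge1,
\end{equation*}
and $w^k\to w^*$ almost surely.
\end{theorem}

The proof is given in Appendix~\ref{app_ext}. The case $p_i=1$ shows that the convergence in Theorem~\ref{thm_main} is linear.

\section{Conclusions}\label{sec_conclusions}
Once the clients' residuals are counted as part of the energy, FedADMM-In has a Lyapunov function, and its convergence follows from a computation for a single round. Since the computation is done client by client, it also applies when clients are sampled at random. Our results concern fixed penalty parameters, as does the original theorem. They do not cover the self-adaptive algorithm FedADMM-InSa.

\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{0}
\section{Appendix}

\subsection{Convergence Analysis of Scheme \eqref{scheme}}\label{app_main}

\subsubsection{Notations}
Replace $f_i(x)$ by $f_i(z^*+x)-(\lambda_i^*)^\top x$ and $w^k$ by $w^k-w^*$. By \eqref{solution}, this preserves the scheme \eqref{scheme}, the residuals appearing in it, and both assumptions. We may therefore assume that $w^*=0$, so that
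\begin{equation}\label{coercive}
\nabla f_i(0)=0,\qquad x^\top\nabla f_i(x)\ge c_i\|x\|^2\quad\text{for all }x\in\mathbb{R}^n.
\end{equation}
Define the residual, the consensus gap and the energy of client $i$ by
\begin{gather*}
r_i^k=\nabla f_i(u_i^k)-\lambda_i^k,\qquad g_i^k=\beta_i(u_i^k-z^k),\\
E_i^k=\frac1{\beta_i}\Big(\|\lambda_i^k+\beta_iu_i^k\|^2+\frac{1-\sigma_i}{\sigma_i^2}\|r_i^k\|^2\Big).
\end{gather*}
Condition \eqref{sigma} says that $0<\sigma_i<1$ and $2c_i(1-\sigma_i)^2>\beta_i\sigma_i^2$. The last inequality holds exactly when the quadratic form
\begin{equation*}
Q_i(u,r)=2c_i\|u\|^2-2u^\top r+\frac{(1-\sigma_i)^2}{\beta_i\sigma_i^2}\|r\|^2
\end{equation*}
is positive definite.

\subsubsection{Optimality Conditions}
By \eqref{residual} and \eqref{scheme_l}, we have $e_i^k(u_i^{k+1})=r_i^{k+1}$ and $e_i^k(u_i^k)=r_i^k+g_i^k$. The three lines of \eqref{scheme} thus become
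\begin{subequations}
\begin{align}
\|r_i^{k+1}\|&\le\sigma_i\|r_i^k+g_i^k\|,\label{opt_r}\\
\lambda_i^{k+1}+\beta_iu_i^{k+1}&=\lambda_i^k+\beta_iz^k,\label{opt_l}\\
\sum_{i=1}^m\alpha_i(g_i^k-\lambda_i^k)&=\delta b\,(z^k-z^{k-1})\qquad(k\ge1).\label{opt_z}
\end{align}
\end{subequations}

\subsubsection{Convergence Proof}
We first estimate the energy that one client loses in one round.

\begin{lemma}\label{lem_client}
If client $i$ satisfies \eqref{opt_r} and \eqref{opt_l} in round $k$, then
\begin{equation}\label{client}
E_i^k-E_i^{k+1}\ge Q_i(u_i^k,r_i^k)+2(z^k)^\top(g_i^k-\lambda_i^k).
\end{equation}
\end{lemma}

\begin{proof}
We omit the indices $i$ and $k$, and write a superscript $+$ for $k+1$. Since $\lambda+\beta u=(\lambda+\beta z)+g$, relation \eqref{opt_l} gives
\begin{equation}\label{square}
\begin{aligned}
\|\lambda+\beta u\|^2-\|\lambda^++\beta u^+\|^2
&=\|g\|^2+2g^\top(\lambda+\beta z)\\
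&=\|g\|^2+2\beta u^\top\lambda+2\beta z^\top(g-\lambda).
\end{aligned}
\end{equation}
By \eqref{opt_r} and the convexity of $\|\cdot\|^2$, applied to $r+g=\sigma\frac{r}{\sigma}+(1-\sigma)\frac{g}{1-\sigma}$,
\begin{equation}\label{jensen}
\frac{1-\sigma}{\sigma^2}\|r^+\|^2\le(1-\sigma)\|r+g\|^2\le\frac{1-\sigma}{\sigma}\|r\|^2+\|g\|^2.
\end{equation}
When \eqref{square} and \eqref{jensen} are inserted into $E-E^+$, the terms $\|g\|^2$ cancel and leave
\begin{equation*}
E-E^+\ge2u^\top\lambda+\frac{(1-\sigma)^2}{\beta\sigma^2}\|r\|^2+2z^\top(g-\lambda).
\end{equation*}
Finally, $u^\top\lambda=u^\top\nabla f(u)-u^\top r\ge c\|u\|^2-u^\top r$ by \eqref{coercive}.
\end{proof}

The server step turns the last term of \eqref{client} into a telescoping one.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $k\ge1$. Multiply \eqref{client} by $\alpha_i$ and sum over $i$. By \eqref{opt_z}, the last terms add up to
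\begin{equation*}
2\delta b\,(z^k)^\top(z^k-z^{k-1})=\delta b\big(\|z^k\|^2-\|z^{k-1}\|^2+\|z^k-z^{k-1}\|^2\big).
\end{equation*}
Hence the nonnegative numbers $V^k=\sum_{i=1}^m\alpha_iE_i^k+\delta b\|z^{k-1}\|^2$ satisfy
\begin{equation}\label{descent}
V^k-V^{k+1}\ge D^k:=\sum_{i=1}^m\alpha_iQ_i(u_i^k,r_i^k)+\delta b\|z^k-z^{k-1}\|^2,
\end{equation}
and so $\sum_{k\ge1}D^k\le V^1<\infty$. Since every $Q_i$ is positive definite, $u_i^k\to0$ and $e_i^k(u_i^{k+1})=r_i^{k+1}\to0$. Then $\lambda_i^k=\nabla f_i(u_i^k)-r_i^k\to0$ by the continuity of $\nabla f_i$, and $z^k\to0$ by \eqref{opt_l}.
\end{proof}

\subsection{Convergence Analysis of the Extensions}\label{app_ext}
We keep the notation above and the normalization $w^*=0$. Dividing each client's energy by its selection probability, as we do below, is a standard device for randomized ADMM \citep{iutzeler2013}.

\begin{proof}[Proof of Theorem~\ref{thm_ext}]
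\emph{The modified criterion.}
We have $e_i^k(z^k)=r_i^k+h$, where $h=\nabla f_i(z^k)-\nabla f_i(u_i^k)$ satisfies $(\beta_i/s_i)\|h\|\le\|g_i^k\|$. For a client using \eqref{modified}, inequality \eqref{jensen} therefore holds with $h$ in place of $g$. After multiplication by $\beta_i^2/s_i^2$, its last term is again at most $\|g_i^k\|^2$. Thus \eqref{client} remains true if the coefficients of $\|r\|^2$ in $E_i^k$ and $Q_i$ are both multiplied by $\beta_i^2/s_i^2$, and we make this change for such clients. The new $Q_i$ is positive definite because \eqref{modified} gives $2c_i\beta_i(1-\sigma_i)^2>s_i^2\sigma_i^2$.

\emph{Random participation.}
Let $G_i^k$ be the right-hand side of \eqref{client}, which is $\mathcal{F}_k$-measurable. The energy of an idle client does not change, so
\begin{equation}\label{sampled}
E_i^k-E_i^{k+1}\ge\mathbf{1}_{\{i\in\mathcal{M}^k\}}\,G_i^k.
\end{equation}
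Each $w^k$ is a bounded random variable, by induction on $k$. Indeed, if $w^k$ is bounded, then \eqref{sampled} bounds $r_i^{k+1}$ and $\lambda_i^{k+1}+\beta_iu_i^{k+1}$. Their sum is $\nabla f_i(u_i^{k+1})+\beta_iu_i^{k+1}$, whose norm is at least $\beta_i\|u_i^{k+1}\|$ by \eqref{coercive}. This bounds $u_i^{k+1}$, then $\lambda_i^{k+1}$, and then $z^{k+1}$. We may thus take expectations in \eqref{sampled}, obtaining $\mathbb{E}[E_i^k-E_i^{k+1}]\ge p_i\,\mathbb{E}G_i^k$. Redefine
\begin{equation*}
V^k=\sum_{i=1}^m\frac{\alpha_i}{p_i}E_i^k+\delta b\|z^{k-1}\|^2.
\end{equation*}
Relation \eqref{opt_z} still holds, so the summation leading to \eqref{descent} gives $\mathbb{E}V^k-\mathbb{E}V^{k+1}\ge\mathbb{E}D^k$ for $k\ge1$.

\emph{The rate.}
The norms of $u_i^k$, $r_i^k$ and $z^k-z^{k-1}$ are at most a constant times $\sqrt{D^k}$. So are those of $\lambda_i^k$, $z^k$ and $z^{k-1}$, because
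\begin{equation*}
\|\lambda_i^k\|\le s_i\|u_i^k\|+\|r_i^k\|,\qquad
z^k=\frac1b\sum_{i=1}^m\alpha_i(\beta_iu_i^k-\lambda_i^k)-\delta(z^k-z^{k-1}).
\end{equation*}
Hence there is a deterministic constant $M>1$ with $V^k\le MD^k$ and $\|w^k\|^2\le MD^k$ for all $k\ge1$. With $\rho=1-1/M$ we obtain $\mathbb{E}V^{k+1}\le\rho\,\mathbb{E}V^k$, and therefore
\begin{equation*}
\mathbb{E}\|w^k\|^2\le M\,\mathbb{E}D^k\le M\,\mathbb{E}V^k\le M\rho^{k-1}\,\mathbb{E}V^1.
\end{equation*}
In particular, $\sum_k\|w^k\|^2$ has finite expectation, so $w^k\to0$ almost surely.
\end{proof}

\end{document}
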